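# UNCOUPLED DIFFERENTIAL INCLUSIONS: TWO PLAYERS CAN LOCALLY STABILIZE EVERY REGULAR EQUILIBRIUM, THREE CANNOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean dynamics of a learning rule based on empirical frequencies is a differential inclusion. It is uncoupled if each player uses only his own payoff function. Hart and Mas-Colell proved that no smooth uncoupled dynamics makes every unique Nash equilibrium hyperbolically stable. We allow all autonomous uncoupled inclusions on the space of mixed profiles in which each player's rule is upper semicontinuous with compact convex values, and we ask only for local asymptotic stability. With four or more players and suitable action sets, every such inclusion fails in a game whose equilibrium is unique and regular. The same holds for any fixed number of actions per player once there are enough players. With three players having equally many actions, it fails at some regular equilibrium. With two players, in contrast, a variant of the best-response dynamics stabilizes every regular equilibrium of every game. The negative results follow from an index theorem, which assumes no relation between a player's payoffs and his direction of motion.

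**Key words.** differential inclusions, attractors, uncoupled dynamics, Nash equilibrium, fictitious play, index theory, Baire category

**AMS subject classifications.** 91A26, 34A60, 37B25, 55M25, 62L20

## 1. Introduction.

### 1.1. Presentation.

Benaïm, Hofbauer, and Sorin [3, 4] showed that the long-run behavior of a learning process based on time averages is governed by a differential inclusion. In particular, the process converges to any attractor whose basin meets its limit set. One of their applications is fictitious play. That rule can fail even when the equilibrium is unique (Shapley [21], Jordan [16]), and one would like to know whether another rule in their framework does better. Is there a rule, using only a player's own payoffs, for which a unique equilibrium is always an attractor?

Hart and Mas-Colell [12] gave a negative answer under two regularity conditions: the dynamics is a $C^1$ vector field, and the eigenvalues of its Jacobian at the equilibrium have negative real parts. For finite games their proof shows that the trace of this Jacobian vanishes. The same conditions appear in the recent extension [26]. They exclude the dynamics for which the theory of [3] was designed. For instance, the trace argument applies near matching pennies, where the best-response inclusion nevertheless converges exponentially fast.

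We remove both conditions and do not ask for global convergence. The answer is then negative for four or more players and positive for two. If all regular equilibria are to be attractors, it is negative from three players on.

There are two difficulties. First, the basin of attraction may depend on the game in an arbitrary way. A player may therefore have spurious rest points accumulating on the set where he is indifferent. Second, nothing ties the motion of a player to his payoffs, so the index theory of payoff-monotone dynamics (see Demichelis and Ritzberger [8]) does not apply. We show by a category argument that, for suitable payoffs, the spurious rest points are too thin to be detected by cohomology. Each player then carries a private sign, and the index of a stabilized equilibrium is the product of these signs. With two players the index is such a product. With three it is not.

Degree obstructions to stabilization are classical in control theory (Brockett [6], and Ryan [19] for inclusions). The topological obstructions for games in [5, 17, 22] come from the shape of the equilibrium set and do not apply when that set is a point. Positive results are known for procedures with random search and memory [9, 13] and for dynamics with auxiliary state variables [20, 25]. Such variables are absent here, as they are in [12].

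The remainder of this section gives the definitions and the results. Section 2 contains examples and treats two players. The index theorem is stated in section 3 and proved in section 4. Section 5 derives the impossibility results.

### 1.2. Uncoupled inclusions.

A *format* consists of $N$ players and their finite action sets $A^i$, with $|A^i|\ge2$. Let $X^i$ be the simplex of mixed actions of player $i$, let $T^i$ be the space of vectors in $\mathbb R^{A^i}$ whose coordinates sum to zero, and set $X=\prod_iX^i$. A game is a family $u=(u^i)$ of payoff functions, extended multilinearly to $X$.

Suppose that a set-valued map $F^i(\cdot\,;u^i)$ from $X$ to $T^i$ is given for each player $i$ and each payoff function $u^i$.

*Hypothesis* 1.1. For every $i$ and $u^i$,

(i) $F^i(\cdot\,;u^i)$ has a compact graph and nonempty convex values;

(ii) for every $x\in X$, the set $F^i(x;u^i)$ meets the tangent cone of $X^i$ at $x^i$.

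Nothing is assumed about the dependence on $u^i$, not even measurability.

DEFINITION I. *The* uncoupled inclusion *defined by these maps assigns to the game $u$ the system*

$$\frac{d\mathbf x^i}{dt}\in F^i(\mathbf x;u^i),\qquad i=1,\dots,N.\tag{I}$$

*A* solution *is a locally absolutely continuous path $\mathbf x:[0,\infty)\to X$ satisfying* (I) *almost everywhere.*

By the viability theorem [2, Chapter 4], a solution starts from every point of $X$.

DEFINITION II. *A point $x^*$ is an* attractor *if each neighborhood $U$ of $x^*$ contains a neighborhood of $x^*$ from which all solutions stay in $U$ and converge to $x^*$.*

This is local asymptotic stability; see [3, Corollary 3.18] for the terminology. Every solution starting at an attractor is constant. Hence an attractor is a *rest point*, meaning that $0\in F^i(x^*;u^i)$ for all $i$. It is also isolated among rest points.

An equilibrium is *regular* if every pure best reply is used, and the equations expressing each player's indifference on his support have a nonsingular Jacobian on the corresponding face of $X$.

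### 1.3. Main results.

THEOREM 1.2 (unique equilibria). *There are integers $M$ and $N_0(m)$, $m\ge2$, with the following property. Consider a format in which either*

(a) *$N\ge4$, three players have two actions each, and a fourth has at least $M$ actions; or*

(b) *three players have exactly $m$ actions each, and $N\ge N_0(m)$.*

*Then for every uncoupled inclusion there is a game whose equilibrium is unique, regular, and not an attractor.*

THEOREM 1.3 (three players). *Suppose that $N\ge3$ and that three players have the same number of actions. Then for every uncoupled inclusion, some regular equilibrium of some game is not an attractor.*

THEOREM 1.4 (two players). *Let $N=2$.*

(i) *In every format there is an uncoupled inclusion for which every regular equilibrium of every game is an attractor. This includes the equilibrium of every game that has only one.*

(ii) *If $|A^1|=|A^2|$, there is an uncoupled inclusion for which every completely mixed regular equilibrium is an attractor with basin $X$.*

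*In both cases the convergence has rate $e^{-t}$.*

Thus all regular equilibria of all $N$-player games, $N\ge 2$, can be made attractors of uncoupled inclusions if and only if $N=2$.

## 2. Examples.

### 2.1. Rules based on empirical frequencies.

Every continuous uncoupled vector field leaving $X$ forward invariant satisfies Hypothesis 1.1.

More generally, as in [3, section 2], let $x_n$ be the profile of empirical frequencies at stage $n$, and let player $i$ draw his next action from a mixed action $Q^i(x_n;u^i)$. The map $Q^i(\cdot\,;u^i)$ may be discontinuous. Let $\overline Q^i$ be its smallest extension with closed graph and convex values. Then

$$F^i(x;u^i)=\overline Q^i(x;u^i)-x^i$$

satisfies Hypothesis 1.1, and $(x_n)$ is a stochastic approximation of (I). The extension is taken player by player, as in the best-response inclusion.

### 2.2. Two players.

The idea of Theorem 1.4 is that the players replace the game by a zero-sum game with the same equilibrium. Each can compute his half of that game from his own payoffs.

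*Proof of Theorem* 1.4. Order each action set, and write $(x,y)$ for a profile and $e_i$ for a pure action. For $b\in X^2$, let $J$ be the support of $b$ and $I$ the set of pure best replies of player 1 to $b$. Call $b$ a *node* of $u^1$ if $|I|=|J|$ and $b$ is the only point of the affine hull of $\{e_j:j\in J\}$ against which all actions in $I$ earn the same payoff. A node is determined by $(I,J)$, so there are finitely many. With $\pi:I\to J$ the increasing bijection, set

$$S_b(y)=\operatorname{conv}\Big\{e_i:\ i\in\operatorname*{Argmax}_{l\in I}\,(y-b)_{\pi(l)}\Big\}.$$

Nodes $a\in X^1$ of $u^2$ are defined symmetrically, with $I$ the support of $a$ and $J$ the set of best replies to $a$. For these, set

$$S_a(x)=\operatorname{conv}\Big\{e_{\pi(i)}:\ i\in\operatorname*{Argmin}_{l\in I}\,(x-a)_l\Big\}.$$

For (i), player 1 chooses disjoint closed balls centered at his nodes. Let $S^1$ equal $S_b$ in the interior of the ball around $b$, the mixed best-reply correspondence outside all the balls, and the convex hull of the two on the bounding spheres. Define $S^2$ in the same way. The maps $F^1=S^1(y)-x$ and $F^2=S^2(x)-y$ satisfy Hypothesis 1.1.

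Let $(a,b)$ be a regular equilibrium. Then $a$ and $b$ are nodes with the same pair $(I,J)$, and near $(a,b)$ the inclusion is

$$\dot x\in S_b(y)-x,\qquad \dot y\in S_a(x)-y.\tag{2.1}$$

Identify $I$ with $J$ through $\pi$, and let $\xi$ and $\eta$ be the restrictions of $x-a$ and $y-b$ to this set. Along a solution of (2.1),

$$\dot\xi=p-a-\xi,\qquad\dot\eta=q-b-\eta,$$

where $p$ and $q$ are probability vectors carried by $\operatorname{Argmax}\eta$ and $\operatorname{Argmin}\xi$, respectively. As in the zero-sum case (Harris [11], Hofbauer and Sorin [14]), consider

$$W=\big(\max\eta-\langle a,\eta\rangle\big)+\big(\langle b,\xi\rangle-\min\xi\big).$$

At almost every time, the derivative of $\max\eta$ equals $\dot\eta_i$ for each maximizing index $i$, and similarly for $\min\xi$. Hence

$$\dot W=\langle p-a,\,q-b-\eta\rangle+\langle b-q,\,p-a-\xi\rangle=-W.$$

The total mass $\mu$ that $x$ and $y$ put outside $I$ and $J$ satisfies $\dot\mu=-\mu$. Thus $V=W+\mu$ satisfies $\dot V=-V$.

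The function $V$ is continuous, nonnegative, and positively homogeneous in $(x-a,y-b)$ on the tangent cone of $X$ at $(a,b)$. If $W=0$, then $\xi$ and $\eta$ are constant vectors, because $a$ and $b$ are positive on their supports. If also $\mu=0$, these constants are zero. So $V$ is comparable to the distance from $(a,b)$, and $(a,b)$ is an attractor with rate $e^{-t}$.

Now suppose a bimatrix game has only one equilibrium. By Norde [18], every bimatrix game has an equilibrium using all pure best replies, so this one does. On its face, all nearby solutions of the two linear indifference systems are equilibria. Both systems therefore have unique solutions. This forces $|I|=|J|$, and the equilibrium is regular.

For (ii), a payoff function has at most one completely mixed node. If it has one, let the player use the corresponding map $S_b$ or $S_a$ everywhere; otherwise let him use best replies. In a game with a completely mixed regular equilibrium, (2.1) then holds on all of $X$. ∎

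COROLLARY 2.1. *Consider a two-player game with a completely mixed regular equilibrium $x^*$. Suppose that at each stage each player draws his action from a mixed action prescribed by the rule of Theorem* 1.4(ii) *at the current empirical frequencies. Then $x_n\to x^*$ almost surely.*

*Proof.* By [3, Remark 1.2, Propositions 1.3 and 1.4, Lemma 3.5, and Theorem 3.6], almost surely every limit point of $(x_n)$ is the value at time $0$ of a solution $\mathbf x:\mathbb R\to X$ of (2.1). Then $V(\mathbf x(0))=e^{-t}V(\mathbf x(-t))$ for all $t>0$, so $V(\mathbf x(0))=0$. ∎

This applies to Shapley's game and to all games near it.

## 3. Local systems for three players.

### 3.1. Linear games.

Let players 1, 2, 3 have $m$ actions each, and set $d=m-1$ and $D=3d$. Identify each $T^i$ isometrically with $\mathbb R^d$. We describe a mixed action by its displacement $z^i$ from the barycenter, and write $z=(z^1,z^2,z^3)\in\mathbb R^D$.

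A *row* of player $i$ is a linear map $R:\mathbb R^D\to\mathbb R^d$ that does not depend on $z^i$. Rows of different players are regarded as distinct. A *matrix* is a triple of rows $L=(L^1,L^2,L^3)$, that is, a block matrix $(L^{ij})$ with zero diagonal blocks.

For a row $R$ of player $i$ and $c\in\mathbb R^d$, the function

$$\langle z^i,Rz-c\rangle\tag{3.1}$$

is affine in each player's variable, so it is a payoff function. Player $i$ is indifferent among all his actions exactly when $Rz=c$. If $L$ is invertible and $z_0$ is completely mixed, then $z_0$ is a regular equilibrium of the game with data $(L^i,L^iz_0)$, $i=1,2,3$. Its index is $\operatorname{sign}\det(-L)$.

DEFINITION III. *A* local system *on an open ball $\Omega\subset\mathbb R^D$ assigns to each row $R$ and each $c\in\mathbb R^d$ an upper semicontinuous map $G(\cdot\,;R,c)$ from $\Omega$ to $\mathbb R^d$ with nonempty compact convex values. An invertible matrix $L$ is* stabilized *if every $z_0\in\Omega$ is an attractor of*

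$$\dot z^i\in G(z;L^i,L^iz_0),\qquad i=1,2,3.\tag{3.2}$$

Here Definition II is applied to maximal solutions in $\Omega$.

### 3.2. Rest sets.

Set

$$Y(R,c)=\{z\in\Omega:\ 0\in G(z;R,c)\},\qquad Z(R,c)=\{z\in\Omega:\ Rz=c\}.$$

Both sets are closed in $\Omega$. The following observation is the starting point of [12].

LEMMA 3.1. *If $R$ is a row of a stabilized matrix, then $Z(R,c)\subset Y(R,c)$ for all $c$.*

*Proof.* A point $z_0\in Z(R,c)$ is an attractor of (3.2), hence a rest point. ∎

### 3.3. The index theorem.

Let $\mathcal G$ be a finite set of invertible matrices, and $\mathcal R$ the set of their rows.

*Hypothesis* 3.2.

(i) Every matrix sufficiently close to a member of $\mathcal G$ is stabilized.

(ii) Every row $R\in\mathcal R$ of a player $i$ belongs to some $L\in\mathcal G$ whose blocks $L^{jk}$ and $L^{kj}$ are invertible, where $j$ and $k$ are the other two players.

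THEOREM 3.3. *Under Hypothesis* 3.2, *there are an open ball $B\subset\Omega$ and, for each $R\in\mathcal R$, a vector $c_R\in\mathbb R^d$ and a sign $o_R\in\{-1,1\}$, such that the following hold.*

(i) *For every $L\in\mathcal G$, the point $z_L=L^{-1}(c_{L^1},c_{L^2},c_{L^3})$ lies in $B$, and*

$$o_{L^1}\,o_{L^2}\,o_{L^3}=\operatorname{sign}\det(-L).\tag{3.3}$$

(ii) *If $d=1$, then for all $R\in\mathcal R$ and $z\in B$, the set $G(z;R,c_R)$ contains a number $v$ with $o_R(Rz-c_R)\,v\ge0$.*

## 4. Proof of the index theorem.

Hypothesis 3.2 is assumed throughout this section. Balls are open, and $\dim$ denotes topological dimension. A *plane* is a $d$-dimensional affine subspace of $\mathbb R^D$. The set of planes carries its usual manifold topology.

### 4.1. Spurious rest points are thin.

A nonempty set $Z(R,c)$, with $R\in\mathcal R$, has dimension $2d$. We say that $c$ is *clean for $R$ on a ball $B$* if

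$$\dim\big((Y(R,c)\setminus Z(R,c))\cap B\big)<2d.$$

This property passes to smaller balls.

LEMMA 4.1. *Let $R\in\mathcal R$, let $Q\subset\Omega$ be a ball, and let $c\in R(Q)$. Then $c$ is clean for $R$ on some ball $B\subset Q$ that meets $Z(R,c)$.*

*Proof.* Write $Y$ and $Z$ for $Y(R,c)$ and $Z(R,c)$. Take $L$ as in Hypothesis 3.2(ii), with $L^i=R$. The subspace $P_0=\ker L^j\cap\ker L^k$ has dimension $d$ and is complementary to $\ker R$.

*Step* 1: *the other two players can be kept at rest on any nearby plane.* Let $\rho_j$ be the projection that forgets $z^j$. It is injective on $P_0$, since a vector of $P_0$ supported in block $j$ is annihilated by the invertible block $L^{kj}$.

Let $P$ be a $d$-dimensional subspace near $P_0$. Then $\rho_j$ is uniformly injective on $P$, and the restriction of $L^j$ to $P$ is small. So there is a small linear map $K$ with $K\rho_j=L^j$ on $P$. The row $\tilde L^j=L^j-K\rho_j$ is close to $L^j$ and vanishes on $P$. Construct $\tilde L^k$ in the same way. By Hypothesis 3.2(i), the matrix $\tilde L$ with rows $R,\tilde L^j,\tilde L^k$ is stabilized for all $P$ in some open neighborhood of $P_0$.

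Let $\mathcal P$ be the open set of planes $\Pi=z_0+P$ with $P$ in this neighborhood and $z_0\in Z\cap Q$. Consider (3.2) for $\tilde L$ and $z_0$. By Lemma 3.1, the velocity $0$ is available to players $j$ and $k$ throughout $\Pi\cap\Omega$. Every point of $\Pi\cap Y$ is therefore a rest point. Since $z_0$ is an attractor,

$$z_0\ \text{ is isolated in }\ \Pi\cap Y.\tag{4.1}$$

*Step* 2: *a uniform radius for most planes.* Let

$$E_n=\{z\in Y\cap Q:\ 0<\|Rz-c\|<1/n\},$$

and let $\mathcal P_n$ be the set of planes in $\mathcal P$ that miss $E_n$. On a given $\Pi\in\mathcal P$, the quantity $\|Rz-c\|$ is comparable to $\|z-z_0\|$. Hence (4.1) gives $\mathcal P=\bigcup_n\mathcal P_n$.

The set $E_n$ is $\sigma$-compact, and the planes meeting a given compact set form a closed set. So $\mathcal P_n$ is a $G_\delta$ set. By Baire's theorem some $\mathcal P_n$ is dense in a nonempty open set $\mathcal P'\subset\mathcal P$, and then $\mathcal P'\setminus\mathcal P_n$ is meager.

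Pick $z_1+P_1\in\mathcal P'$ with $z_1\in Z\cap Q$. Choose a ball $B\subset Q\cap\{\|Rz-c\|<1/n\}$ around $z_1$, and an open neighborhood $\mathcal N$ of $P_1$, such that every plane with direction in $\mathcal N$ that meets $B$ belongs to $\mathcal P'$. Put $E=(Y\setminus Z)\cap B$. Since $E\subset E_n$, the set $\mathcal M$ of planes with direction in $\mathcal N$ that meet $E$ is meager.

*Step* 3: *the dimension bound.* Consider the bases $(v_1,\dots,v_D)$ of $\mathbb R^D$ in which any $d$ vectors span a member of $\mathcal N$. They form an open set. It is nonempty, as one sees by taking $D$ vectors in general position in $P_1$ and perturbing them slightly.

For $S\subset\{1,\dots,D\}$ with $|S|=d$, and rational numbers $(q_l)_{l\notin S}$, consider the map

$$(v_0,v_1,\dots,v_D)\longmapsto v_0+\sum_{l\notin S}q_lv_l+\operatorname{span}\{v_l:l\in S\}$$

from affine frames to planes. It is an orbit map of the transitive action of the affine group, so it is continuous and open. The preimage of $\mathcal M$ is therefore meager.

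There are countably many such maps. We can thus choose a frame whose basis is of the above kind and which lies in none of the preimages. In the coordinates of this frame, every point of $E$ has at most $2d-1$ rational coordinates. The set of points of $\mathbb R^D$ with at most $r$ rational coordinates has dimension at most $r$ (Hurewicz and Wallman [15, Chapter III]). Hence $\dim E\le2d-1$. ∎

### 4.2. A common ball.

LEMMA 4.2. *There are a ball $B\subset\Omega$ and vectors $c_R$, $R\in\mathcal R$, such that each $c_R$ is clean for $R$ on $B$, and $z_L\in B$ for all $L\in\mathcal G$.*

*Proof.* Call a ball $Q$ *good for $R$* if a dense subset of $R(Q)$ consists of vectors clean for $R$ on $Q$. A ball contained in a good ball is good. We claim that every ball $Q\subset\Omega$ contains a good one.

For a ball $B'\subset Q$ with rational center and radius, let $C(B')$ be the set of $c\in R(B')$ that are clean on $B'$. By Lemma 4.1, these countably many sets cover the open set $R(Q)$. By Baire's theorem, one of them is dense in a nonempty open set $O$, which we may take inside $R(B')$. Every ball in $B'\cap R^{-1}(O)$ is good. This proves the claim.

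Applying the claim to the rows one after another, we obtain a ball $B$ that is good for all of them. Let $\bar z$ be its center. Choose each $c_R$ clean on $B$ and so close to $R\bar z$ that the finitely many points $z_L$ lie in $B$. ∎

From now on, $Y_R$ and $Z_R$ denote the intersections of $Y(R,c_R)$ and $Z(R,c_R)$ with $B$. We have $\emptyset\ne Z_R\subset Y_R$.

### 4.3. The sign of a player.

At a point $z\in B\setminus Y_R$, some unit vector has positive scalar product with every element of $G(z;R,c_R)$. By upper semicontinuity the same vector works near $z$. Glue these vectors by a partition of unity and multiply by the distance to $Y_R$. This gives a continuous map $f_R:B\to\mathbb R^d$ with zero set $Y_R$ such that

$$\langle f_R(z),v\rangle>0\qquad\text{for all }z\in B\setminus Y_R,\ v\in G(z;R,c_R).\tag{4.2}$$

We use integer coefficients. Let $\theta$ be the standard generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$. Let $e_R$ and $\tau_R$ be its pullbacks to $H^d(B,B\setminus Y_R)$ under $f_R$ and $z\mapsto Rz-c_R$, respectively.

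LEMMA 4.3. *There is an integer $o_R$ such that $e_R=o_R\,\tau_R$.*

*Proof.* The triple $(B,B\setminus Z_R,B\setminus Y_R)$ gives an exact sequence

$$H^d(B,B\setminus Z_R)\longrightarrow H^d(B,B\setminus Y_R)\longrightarrow H^d(B\setminus Z_R,B\setminus Y_R).$$

The first group is infinite cyclic, generated by the pullback of $\theta$ under $z\mapsto Rz-c_R$. This generator is sent to $\tau_R$. It therefore suffices to show that the last group vanishes.

The set $E=Y_R\setminus Z_R$ is closed in the oriented $D$-manifold $U=B\setminus Z_R$. Alexander duality (Spanier [23, Theorem 6.9.10]) gives

$$H_q(U,U\setminus E)\cong\check H_c^{\,D-q}(E),$$

where the right side is Čech cohomology with compact supports. For $q\le d$ we have $D-q\ge2d>\dim E$, so these groups vanish. By the universal coefficient theorem, $H^d(U,U\setminus E)=0$. ∎

### 4.4. The degree at an attractor.

LEMMA 4.4. *For $L\in\mathcal G$, the map $f=(f_{L^1},f_{L^2},f_{L^3})$ has an isolated zero at $z_L$, of degree $(-1)^D$.*

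*Proof.* The zeros of $f$ are the rest points in $B$ of (3.2) with $z_0=z_L$. Since $z_L$ is an attractor, it is an isolated zero.

We use the converse Lyapunov theorem for upper semicontinuous inclusions with nonempty compact convex values (Clarke, Ledyaev, and Stern [7]; Teel and Praly [24] for the local form). It provides a smooth function $V$ near $z_L$, with a strict minimum at $z_L$, such that $\langle\nabla V(z),v\rangle<0$ for all $z\ne z_L$ and all velocities $v$ allowed at $z$.

For $z\ne z_L$ near $z_L$ and any such $v$, (4.2) gives $\langle f(z),v\rangle>0$. So the segment from $f(z)$ to $-\nabla V(z)$ avoids $0$, and the two maps have the same degree at $z_L$. A gradient has degree $1$ at an isolated critical point that is a local minimum (Amann [1]). Hence $-\nabla V$ has degree $(-1)^D$. ∎

*Proof of Theorem* 3.3. Let $L\in\mathcal G$, and let $B'\subset B$ be a ball around $z_L$ containing no other point of $Y_{L^1}\cap Y_{L^2}\cap Y_{L^3}$. Restrict all classes to $B'$ and take cup products. They lie in $H^D(B',B'\setminus\{z_L\})\cong\mathbb Z$.

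The product $e_{L^1}\smile e_{L^2}\smile e_{L^3}$ is the pullback of $\theta\times\theta\times\theta$ under $f$. It equals the degree of $f$ at $z_L$. In the same way, $\tau_{L^1}\smile\tau_{L^2}\smile\tau_{L^3}$ equals $\operatorname{sign}\det L$. Lemmas 4.3 and 4.4 give

$$(-1)^D=o_{L^1}o_{L^2}o_{L^3}\operatorname{sign}\det L.$$

This is (3.3), and it shows that each $o_R$ is $\pm1$.

Let $d=1$. Then $H^1(B,B\setminus Y_R)$ is the group of locally constant integer functions on $B\setminus Y_R$, modulo constants. Lemma 4.3 says that

$$\mathbf 1_{\{f_R>0\}}-o_R\,\mathbf 1_{\{Rz>c_R\}}$$

is constant on $B\setminus Y_R$. Since $c_R$ is clean, this set has points on both sides of $Z_R$. The constant is therefore $0$ if $o_R=1$, and $1$ if $o_R=-1$. In both cases $f_R$ has the sign of $o_R(Rz-c_R)$ off $Y_R$. Assertion (ii) now follows from (4.2) off $Y_R$, and by taking $v=0$ on $Y_R$. ∎

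## 5. Applications.

### 5.1. Freezing the other players.

Consider an uncoupled inclusion in a format where players 1, 2, 3 have $m$ actions each. Let $w^*$ be a mixed profile of the remaining players, if there are any. Let $\Omega$ be a ball around $0$ consisting of completely mixed profiles of the first three. Suppose that a payoff function $u^i_{R,c}$ is specified for each row $R$ of a player $i\le3$ and each $c\in\mathbb R^d$. We obtain the local system

$$G(z;R,c)=F^i\big((z,w^*);u^i_{R,c}\big).\tag{5.1}$$

LEMMA 5.1. *Let $L$ be an invertible matrix, and fix payoff functions for the remaining players. Suppose that, for every $z_0\in\Omega$, the point $(z_0,w^*)$ is an attractor of* (I) *when each player $i\le3$ has payoff $u^i_{L^i,L^iz_0}$. Then $L$ is stabilized by* (5.1).

*Proof.* Attractors are rest points, and the payoffs of the remaining players do not depend on $z_0$. So the velocity $0$ is available to these players throughout $\Omega\times\{w^*\}$. If $\mathbf z$ solves (3.2), then $(\mathbf z,w^*)$ solves (I) for as long as $\mathbf z$ is defined. Hence $z_0$ is an attractor of (3.2). ∎

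### 5.2. Regular equilibria.

Let $\Lambda_\alpha=\operatorname{diag}(\alpha,1,\dots,1)$ be of size $d$. Define four matrices by

$$L_{\alpha\beta}=\begin{pmatrix}0&\Lambda_\alpha&I\\ I&0&\Lambda_\beta\\ I&I&0\end{pmatrix},\qquad\alpha\in\{1,3\},\quad\beta\in\{1,-\tfrac12\}.$$

PROPOSITION 5.2. *No local system stabilizes all matrices in a neighborhood of these four.*

*Proof.* Otherwise Hypothesis 3.2 holds, since all off-diagonal blocks are invertible. We have $\det L_{\alpha\beta}=2^{d-1}(1+\alpha\beta)$, and $1+\alpha\beta$ takes the values $2,\frac12,4,-\frac12$. Multiply the four identities (3.3). Each row occurs an even number of times, so the left side is $1$. Exactly one determinant is negative, so the right side is $-1$. ∎

*Proof of Theorem* 1.3. Give the three players the payoffs (3.1). Give each remaining player a strictly dominant action, and let $w^*$ be the profile of these actions. The points $(z_0,w^*)$ of Lemma 5.1 are then regular equilibria. If all were attractors, every invertible matrix would be stabilized, contrary to Proposition 5.2. ∎

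### 5.3. Making an equilibrium unique.

Govindan, Laraki, and Pahl [10] showed that a regular equilibrium of index $+1$ can be made unique by adding actions. We need a version that adds players instead, and that changes the original payoffs in the same way for several games at once.

Consider finitely many *principal* players. Let $\Sigma$ be the product of their simplices, translated so that its barycenter is $0$, and let $T$ be the linear space it spans. Let $J_1,\dots,J_n$ be linear maps of $T$ with zero diagonal blocks and $\det(-J_k)>0$.

LEMMA 5.3. *One can choose*

- *finitely many auxiliary players, and a pure profile $w^*$ for them;*
- *a map $h$ from their pure profiles to $T$, with $h(w^*)=0$;*
- *for each $k$, payoff functions for the auxiliary players;*

*so that the following holds. Let $(J,c)$ be sufficiently close to $(J_k,0)$, where $J$ has zero diagonal blocks. Give the auxiliary players their $k$th payoffs, and give each principal player $i$ the payoff*

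$$\big\langle z^i,\ (Jz-c)^i+h^i(w)\big\rangle.\tag{5.2}$$

*Then $(J^{-1}c,w^*)$ is the only equilibrium, and it is regular. One may use either a single auxiliary player, or several with two actions each.*

*Proof.* Say that $z\in\Sigma$ *responds to* $v\in T$ if $\langle v,z'-z\rangle\le0$ for all $z'\in\Sigma$. Choose $r>0$ such that the ball of radius $4r$ about $0$ lies in $\Sigma$.

Since $\det(-J_k)>0$, there is a continuous path $M_k(s)$, $s\ge0$, of invertible maps of $T$, equal to $J_k$ for $s\le2r$ and to $-I$ for $s\ge3r$. Put

$$g_k(z)=M_k(\|z\|)z,\qquad h_k(z)=g_k(z)-J_kz.$$

Only $z=0$ responds to $g_k(z)$. Indeed, an interior point must satisfy $g_k(z)=0$, while at a boundary point $g_k(z)=-z$ and $z'=0$ violates the inequality. By compactness there is $\varepsilon>0$ such that, for each $k$, no $z\in\Sigma$ with $\|z\|\ge r$ responds to a vector within $\varepsilon$ of $g_k(z)$. Choose $\delta\in(0,r)$ such that

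$$\|h_k(p)-h_k(z)\|\le\varepsilon\qquad\text{for all }k,\ z\in\Sigma,\ \|p-z\|\le\delta.$$

A *sensor* is a group of players, each with a payoff depending only on $z$ and his own action, together with a map $p$ from their pure profiles to $T$. We require two properties:

1. Every pure profile of best replies to $z\in\Sigma$ satisfies $\|p-z\|\le\delta$.
2. There is only one profile of best replies to $z=0$. We call it the *idle* profile.

Sensors of both desired kinds exist. For a single player, take as actions the points $p$ of a finite $\delta$-net of $\Sigma$ containing $0$, with payoff $2\langle p,z\rangle-\|p\|^2$.

For players with two actions, fix a small $\kappa>0$ and an integer $H$ with $\Sigma\subset[-H\kappa,H\kappa]^{\dim T}$ in orthonormal coordinates. Take one player for each coordinate $l$ and each threshold $t\in\{\pm\frac12\kappa,\dots,\pm(H-\frac12)\kappa\}$. He earns $z_l-t$ for "above" and $0$ for "below." Let $p_l$ be $\kappa/2$ times the number of answers "above" minus the number of answers "below" for coordinate $l$. Best replies give $|p_l-z_l|\le\kappa/2$, and no player is indifferent at $z=0$.

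Take $n$ copies of a sensor. Write $w=(w_1,\dots,w_n)$, let $w^*$ be the profile in which all copies are idle, and set

$$h(w)=\sum_k h_k(p(w_k)).$$

An idle copy contributes $0$, because $h_k$ vanishes on the ball of radius $2r$. In the $k$th game, copy $k$ has the sensor payoffs, and in every other copy the idle actions are strictly dominant. If the sensor is a single player, merge the copies into one player with the product action set and the sum of their payoffs. His pure best replies are the profiles of best replies of the copies.

Consider an equilibrium of the $k$th game with $(J,c)=(J_k,0)$. The principal profile $z$ responds to $J_kz+\mathsf E\,h_k(p(w_k))$. Since $\|p(w_k)-z\|\le\delta$ almost surely, this vector is within $\varepsilon$ of $g_k(z)$. Hence $\|z\|<r$. Then $\|p(w_k)\|<2r$, so the expectation vanishes. As $z$ is interior, $J_kz=0$. Therefore $z=0$ and $w=w^*$.

The equilibrium correspondence has a closed graph. So for $(J,c)$ near $(J_k,0)$, every equilibrium is near $(0,w^*)$. There $w^*$ consists of strict best replies and $z$ is interior, so $w=w^*$ and $Jz=c$. This equilibrium is regular because $J$ is invertible. ∎

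*Remark* 5.4. These games can be placed in any larger format. A surplus action of a player is treated by everyone as a copy of his first action, except that it costs him one unit. A surplus player has a strictly dominant action and affects nobody. The equilibrium remains unique and regular.

### 5.4. Unique equilibria.

A unique regular equilibrium has index $+1$, whereas Proposition 5.2 involves both indices. In case (b) we correct the index with two further players, whom Lemma 5.1 then freezes. In case (a) we use Theorem 3.3(ii) instead.

*Proof of Theorem* 1.2. In each case we construct a family of games, independently of the inclusion. We then suppose that some uncoupled inclusion makes every unique regular equilibrium an attractor, and reach a contradiction.

(b) Take five principal players. The first three have $m$ actions, and the other two have two actions. For each of the four matrices of section 5.2, set

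$$J_{\alpha\beta}=\operatorname{diag}(L_{\alpha\beta},K_{\alpha\beta}),\qquad K_{\alpha\beta}=\begin{pmatrix}0&1\\-\operatorname{sign}\det(-L_{\alpha\beta})&0\end{pmatrix}.$$

Then $\det(-J_{\alpha\beta})>0$. Apply Lemma 5.3 with two-action auxiliary players, and let $N_0(m)$ be the total number of players obtained. By Remark 5.4, the games fit into every format described in (b).

For $i\le3$ put

$$u^i_{R,c}=\langle z^i,\ Rz-c+h^i(w)\rangle.\tag{5.3}$$

Define the local system (5.1) with players 4 and 5 mixing their two actions equally, the auxiliary players idle, and any surplus players at their dominant actions. This profile and the map $h$ do not depend on $(\alpha,\beta)$, so a single local system serves all four cases.

Take $\Omega$ small, and let $L$ be close to some $L_{\alpha\beta}$. For $z_0\in\Omega$, Lemma 5.3 applies to $J=\operatorname{diag}(L,K_{\alpha\beta})$ and $c=(Lz_0,0,0)$. The unique equilibrium is regular, and consists of $z_0$ together with the fixed profile of the remaining players. It is an attractor by assumption. The payoffs of the remaining players do not depend on $z_0$. By Lemma 5.1, $L$ is stabilized. This contradicts Proposition 5.2.

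(a) Take three principal players with two actions each, so that $d=1$ and

$$\det L=L^{12}L^{23}L^{31}+L^{13}L^{32}L^{21}.$$

Let $\mathcal G$ be the set of all matrices with entries in $\{-1,0,1\}$ and $\det(-L)>0$. Apply Lemma 5.3 to $\mathcal G$ with a single auxiliary player, and let $M$ be his number of actions. Use Remark 5.4 to pass to any format described in (a). Define the local system by (5.1) and (5.3), with $\Omega$ small. As in (b), Lemma 5.1 gives Hypothesis 3.2(i).

Let $R$ be one of the eight nonzero rows of player $i$ with entries in $\{-1,0,1\}$. Suppose that its coefficient $s$ of $z^j$ is nonzero, and let $k$ be the third player. Complete $R$ by the rows

$$L^jz=z^k,\qquad L^kz=z^j-s\,z^i.$$

The resulting matrix has determinant $-1$, so it belongs to $\mathcal G$. It has $L^{jk}=L^{kj}=1$. Hence Hypothesis 3.2(ii) holds, and Theorem 3.3 applies.

This completion depends only on $j$ and $s$. By (3.3), two rows of player $i$ with the same nonzero coefficient in the same position have the same sign $o_R$. This relation connects all eight rows. So they share one sign $\omega_i$, and (3.3) gives $\omega_1\omega_2\omega_3=1$.

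Now choose the rows

$$L^iz=-\omega_i\,(z^j+z^k),\qquad i=1,2,3.$$

Then $\det(-L)=2\,\omega_1\omega_2\omega_3=2$, so $L\in\mathcal G$. With $y=z-z_L$, set

$$\Psi(z)=-(y^1y^2+y^2y^3+y^3y^1).$$

We have $\partial_i\Psi(z)=\omega_i(L^iz-c_{L^i})$. By Theorem 3.3(ii), the sets

$$\{v\in G(z;L^i,c_{L^i}):\ v\,\partial_i\Psi(z)\ge0\},\qquad i=1,2,3,$$

are nonempty for $z\in B$. They define a bounded inclusion with closed graph and convex values, which has a local solution from every point of $B$. Such solutions solve (3.2) with $z_0=z_L$, and $\Psi$ is nondecreasing along them.

Start one at $y=(\varepsilon,-\varepsilon,0)$, where $\Psi=\varepsilon^2>0$. Since $z_L$ is an attractor, for small $\varepsilon$ this solution stays in a compact subset of $B$ and converges to $z_L$. But $\Psi(z_L)=0$, a contradiction. ∎

## 6. Concluding remarks.

The negative results concern autonomous inclusions on $X$ of the product form (I). For a discontinuous rule this means regularization player by player. Regularizing the joint vector field can give a smaller inclusion, which is not covered. Lyapunov stability is part of Definition II and is used in the proofs, so we do not exclude convergence to an equilibrium that is not an attractor. The equilibria in Theorem 1.2 are regular, but the games have a special structure, and we do not claim failure on a set of games of positive measure.

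We leave two questions open. The first is whether three players can make every *unique* equilibrium an attractor; this is the only number of players not decided by Theorems 1.2 and 1.4. The second is whether two players can make every unique equilibrium a *global* attractor. Theorem 1.4(ii) achieves this when the equilibrium is completely mixed.
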